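# Universal Approximation Property of Equivariant Flows Driven by Pair Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivariant flow of Köhler, Klein and Noé generates particle configurations by integrating central forces between pairs of particles. It respects permutations and rigid motions, and its divergence has a closed form. However, each layer is specified by one function of one variable, and it has been unclear whether such layers can express arbitrary many-body correlations. We show that they can, for all $n\ge d+2$ particles in every dimension $d\ge2$, without hidden features or auxiliary coordinates. Pair flows are universal in Kullback–Leibler divergence for invariant distributions and in $L^p$ for continuous equivariant maps. They also approximate, uniformly and with their Jacobians, every equivariant flow compactly supported outside an explicit set of codimension at least two. An example shows that some exceptional set is needed in general. The proof builds a compactly supported pair flow out of commutators and applies a structure theorem for diffeomorphism groups to the normal subgroup it generates.

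## 1 Introduction

The distribution of a system of identical particles is typically unchanged by relabelling the particles or moving them rigidly. *Equivariant flows* [18] build these symmetries into a neural ordinary differential equation (NODE). The model proposed in [18] is

$$\dot x_i=\sum_{j\ne i}\varphi(\|x_i-x_j\|,t)\,(x_i-x_j),\qquad i=1,\dots,n,\tag{1}$$

where only the scalar kernel $\varphi$ is learned. The same displacement is known in many-body physics as backflow [13].

The right-hand side of (1) is very restricted. It is the gradient of a pair potential, and it has no angular momentum. Later models replaced it by a message-passing network [25] or introduced auxiliary coordinates [23]. Existing universality theorems under Euclidean symmetry likewise use many-body features or padding [6, 12, 16]. To our knowledge, it has remained open whether composition alone makes (1) universal, even in the sense of weak convergence of distributions.

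We answer this question affirmatively. Our starting point is an idea of Teshima, Tojo, Ikeda, Ishikawa and Oono [27], which builds on [26]: to show that a family of layers generates a diffeomorphism group, find a non-trivial normal subgroup in what it generates and apply a structure theorem. Their theorem assumes that the vector fields of the model are already universal, which fails for (1). We show that the idea applies nonetheless, to a suitably constructed commutator of pair flows.

## 2 Preliminaries and goal

We first describe the model and then the senses in which it will be universal.

### 2.1 Pair flows

Fix $d\ge2$ and $n\ge d+2$. Equation (1) conserves the centroid, so we work on

$$V=V_n:=\Big\{X=(x_1,\dots,x_n)\in(\mathbb R^d)^n:\ \textstyle\sum_i x_i=0\Big\},$$

whose elements we view as $n\times d$ matrices. The group $\Gamma=S_n\times O(d)$ acts orthogonally on $V$. The words *invariant* and *equivariant* refer to $\Gamma$ unless stated otherwise.

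For a pair $e=\{i,j\}$, put $r_e(X):=\|x_i-x_j\|$ and $L_e:=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$. We write $\exp(z)$ for the time-one map of a vector field $z$.

**Definition 1 (Pair flows).** A *kernel* is a function $\varphi\in C^1([0,\infty))$ with
$$\|\varphi\|_*:=\sup_{r\ge0}\,(1+r)\big(|\varphi(r)|+|\varphi'(r)|\big)<\infty .$$
Its vector field is $v_\varphi(X):=\sum_e\varphi(r_e(X))L_eX$. For a set $\mathcal H$ of kernels, let
$$\mathrm{PF}_{\mathcal H}:=\{\exp(v_{\varphi_k})\circ\cdots\circ\exp(v_{\varphi_1}):\ k\ge1,\ \varphi_1,\dots,\varphi_k\in\mathcal H\}.$$

These are the flows of (1) with kernels that are piecewise constant in time. A sequence of kernels defines a pair flow for every number of particles.

**Definition 2 (Rich kernel classes).** Let $\mathcal K:=C_c^\infty((0,\infty))$. We call $\mathcal H$ *rich* if its closure under $\|\cdot\|_*$ contains $\mathcal K$.

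### 2.2 Goal: three notions of universality

Let $\gamma=\gamma_n$ be the standard Gaussian on $V_n$. We measure the error of a pair flow $g$ in three ways:

- against a distribution $q$, by $\mathrm{KL}(q\,\|\,g_*\gamma)$, the excess loss in maximum-likelihood training;
- against a continuous map $F$, by $\|F-g\|_{L^p(K)}$ for a compact set $K$;
- against a diffeomorphism $\psi$, by $\|\psi-g\|_{C^1}:=\sup_{V}\big(\|\psi-g\|+\|D\psi-Dg\|\big)$.

**Our goal.** We aim to make each of these errors arbitrarily small for targets that share the symmetry of the model.

## 3 Main results

We begin with the configurations and the diffeomorphisms for which the approximation is uniform.

**Definition 3 (Regular configurations).** A pair $e$ is *unique* in $X$ if $r_e(X)\ne r_f(X)$ for all $f\ne e$. We call $X$ *regular* if $\operatorname{rank}X=d$ and its unique pairs form a connected graph on all $n$ particles. The set of regular configurations is denoted by $\Omega$.

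The set $\Omega$ is open and invariant, and its complement has codimension at least two (Lemma 1).

**Definition 4 (The groups $\mathcal D(O)$).** For an invariant open set $O\subset V$, let $\mathcal D(O)$ be the group of time-one maps of smooth, time-dependent, equivariant vector fields that vanish outside a compact subset of $O$.

These vector fields may depend on all $n$ particles jointly.

**Theorem 1 (Uniform universality).** *Let $\mathcal H$ be rich. For every $\psi\in\mathcal D(\Omega)$ and $\varepsilon>0$, there is $g\in\mathrm{PF}_{\mathcal H}$ with $\|\psi-g\|_{C^1}<\varepsilon$. If $\mathcal H\supset\mathcal K$, the approximation holds for any finite number of derivatives, and $g$ can be taken to be the identity outside a compact set.*

Theorem 1 covers any smooth equivariant flow $(\psi_t)_{0\le t\le1}$ on $V$ outside a closed null set. Indeed, the points whose trajectories meet $V\setminus\Omega$ form such a set, because $V\setminus\Omega$ has codimension at least two. Near any compact set of the remaining points, $\psi_1$ agrees with an element of $\mathcal D(\Omega)$, obtained by cutting off the velocity field.

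The next theorem has no exceptional set. It also allows one model to be shared between systems of different sizes.

**Theorem 2 (Universality in KL divergence and in $L^p$).** *Let $\mathcal H$ be rich, let $\mathcal N$ be a finite set of integers $n\ge d+2$, and let $\varepsilon>0$.*

*(a) For each $n\in\mathcal N$, let $q_n$ be an invariant probability measure on $V_n$ with $\mathrm{KL}(q_n\|\gamma_n)<\infty$. There is one sequence of kernels in $\mathcal H$ whose pair flows $g_n$ satisfy $\mathrm{KL}(q_n\|(g_n)_*\gamma_n)<\varepsilon$ for all $n\in\mathcal N$.*

*(b) Let $1\le p<\infty$. For each $n\in\mathcal N$, let $F_n:V_n\to V_n$ be continuous and equivariant, and let $K_n\subset V_n$ be compact. There is one sequence of kernels in $\mathcal H$ whose pair flows satisfy $\|F_n-g_n\|_{L^p(K_n)}<\varepsilon$ for all $n\in\mathcal N$.*

Part (a) applies to every invariant density with finite entropy and finite second moment. Rich classes include compactly supported cubic splines and finite linear combinations of Gaussian radial basis functions, the type of kernel used in [18].

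**Proof outline.** Near a configuration whose distances are all distinct, a kernel can address a single pair through its length. Brackets of the resulting fields approximate every equivariant field *locally* (Lemma 3). This gives no control elsewhere, since the same kernels act on every configuration in which a similar length occurs.

To gain control, we form an iterated commutator $h$ that acts only when all $\binom n2$ prescribed lengths are approximately present. Generic configurations are determined by their unlabelled distances [7], so $h$ is supported near a single $\Gamma$-orbit (Lemma 4).

A conjugate $ghg^{-1}$ depends only on the values of $g$ on the support of $h$. Local approximation of the conjugating map therefore gives *global* approximation of the conjugate. As in [27], a structure theorem (Fact 1) then shows that the normal subgroup generated by $h$ is large enough. Appendix A proves Theorem 1, and Appendix B deduces Theorem 2.

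## 4 Related work and Discussion

We now place the results in context and describe their limits.

**Universality of invertible networks.** The works [26, 27] prove universality without symmetry, using the simplicity of diffeomorphism groups [28]. Li, Lin and Shen [19] prove $L^p$-universality under groups of permutations, using coordinatewise operations that are not rotation equivariant. Bose, Brubaker and Kobyzev [6] treat equivariant coupling flows with padded inputs. Our results hold under the full Euclidean symmetry, in the original dimension, with univariate trainable functions.

**Universality of equivariant vector fields.** Networks with high-order tensor features [12], or with higher-order message passing [16], approximate equivariant maps directly. The fields $v_\varphi$ do not, because all their limits are gradients. In our results, the many-body dependence comes entirely from composition.

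**Controllability.** Chen and Brockett [8] steer one configuration using a separate control for each labelled pair. Lemma 2 is a version of their computation. Agrachev and Letrouit [3] prove simultaneous controllability of finitely many points for generic equivariant fields, and Marcotte and Bruna [20] study interpolation by residual self-attention. Interpolation does not imply approximation in general [9], and pair forces are far from generic. The use of shears in Lemma 3 is modelled on Andersén–Lempert theory [5].

**Limitations.** Theorem 1 becomes false in general if $\Omega$ is replaced by $V$, or even by the set of configurations with trivial stabilizer. Appendix C shows this for $(n,d)=(25,12)$, using a balanced configuration from [10]. We do not determine whether an exceptional set is needed for $d=2,3$. We also give no bound on the number of layers.

**Several species.** Theorem 1, and Theorem 2 for a single system, extend to particles of several species when the kernel may depend on the two species in a pair. Appendix D gives the changes.

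## 5 Conclusion

Compositions of central pair forces approximate every invariant distribution of finite relative entropy and every continuous equivariant map. Any advantage of many-body layers on these tasks is therefore a matter of efficiency or trainability. Quantifying that advantage, and deciding uniform approximation at non-regular configurations in two and three dimensions, remain open.

---

# Appendices

The proofs use the following notation.

| Notation | Meaning |
|---|---|
| $G$ | The group $\mathrm{PF}_{\mathcal K}$. Reversing a sequence of kernels and changing their signs gives the inverse. |
| $\mathfrak g$ | The Lie algebra generated by $\{v_\varphi:\varphi\in\mathcal K\}$. Its elements are equivariant and bounded with all derivatives. |
| $C^\infty(U)$-convergence | Uniform convergence of each derivative on each compact subset of $U$. |
| $\mathrm{Diff}_b$ | The smooth diffeomorphisms $g$ of $V$ such that $g-\mathrm{Id}$ and $g^{-1}-\mathrm{Id}$ are bounded with all derivatives. |
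| $zt$ | The derivative of a function $t$ along a vector field $z$. |

We give $\mathrm{Diff}_b$ the topology of uniform convergence on all of $V$ of the map and each of its derivatives. It is a topological group [22], and it contains $G$ and $\mathcal D(V)$.

## A Proof of Theorem 1

Section A.1 collects the tools, and Section A.2 carries out the normal subgroup argument.

### A.1 Lemmas and known facts

The first fact is the equivariant version of the perfectness theorem behind Thurston's simplicity theorem.

**Fact 1 (Abe and Fukui [1]).** *Let a compact Lie group act smoothly and freely on a manifold, with a quotient of positive dimension. Consider the group of equivariant $C^\infty$-diffeomorphisms that are joined to the identity by a compactly supported equivariant isotopy. This group is generated by its commutators.*

**Fact 2 (Boutin and Kemper [7]).** *Let $n\ge d+2$. Outside the zero set of a non-zero polynomial, every configuration of $n$ points in $\mathbb R^d$ is determined by the multiset of its pairwise distances, up to relabelling and isometry.*

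**Fact 3 (Chow–Rashevskii; see [4]).** *Suppose the Lie algebra generated by a family of smooth vector fields has full rank at every point of a connected open set. Then any two points of that set are joined by finitely many integral curves of the family, run forwards or backwards.*

**Fact 4 (Product formulas [2, 21]).** *The following hold for smooth vector fields that are bounded with all derivatives. Limits are taken in $C^\infty(V)$.*

1. *The maps $\exp(z+z')$ and $\exp([z,z'])$ are limits of products of flows of $z$ and $z'$.*
2. *The time-one map of a time-dependent field $z_t$ is a limit of products of flows of the fields $z_t$ with $t$ frozen.*
3. *Let $Z$ be an iterated bracket of $z_1,\dots,z_k$, with each index used once. Let $h_s$ be the group commutator of the same shape in $\exp(s_1z_1),\dots,\exp(s_kz_k)$. Then $\partial_{s_1}\cdots\partial_{s_k}(t\circ h_s)|_{s=0}=\pm Zt$ for every smooth function $t$.*

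Convergence of the derivatives in Fact 4 follows by applying the usual formulas to the induced flows on jets.

**Lemma 1 (The regular set).** *The set $\Omega$ is open and connected, and $\Gamma$ acts freely on it. Its complement lies in a finite union of algebraic sets of codimension at least two.*

*Proof.* Openness is immediate. Suppose $(\pi,Q)$ fixes $X\in\Omega$. Then $\pi$ maps each unique pair to itself. The graph of unique pairs is connected and has a vertex of degree at least two. Hence $\pi$ fixes that vertex, and then all vertices. Since $\operatorname{rank}X=d$, we also get $Q=I$. In particular, no two particles of $X$ coincide.

The matrices of rank less than $d$ have codimension $n-d\ge2$ in $V$. If the graph of unique pairs is disconnected, at least $n-1\ge3$ pairs are not unique. Then two non-proportional quadratic forms of the type $r_e^2-r_f^2$ vanish at $X$. Each has rank $2d\ge4$ and is therefore irreducible, so their common zero set has codimension at least two. Removing a closed semialgebraic set of codimension at least two leaves $V$ connected. ∎

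We identify $\mathfrak{gl}(\mathbf 1^\perp)$ with the $n\times n$ matrices whose row and column sums vanish.

**Lemma 2 (Linear fields; compare [8]).** *If a set of pairs forms a connected graph on all $n$ particles, the corresponding matrices $L_e$ generate the Lie algebra $\mathfrak{gl}(\mathbf 1^\perp)$.*

*Proof.* The matrices $L_{\{i,j\}}$ and $L_{\{j,k\}}$ act on the plane spanned by $\mathbf e_i-\mathbf e_j$ and $\mathbf e_j-\mathbf e_k$, and vanish on its orthogonal complement. On this plane they are symmetric, do not commute, and have non-zero trace. They therefore generate $\mathfrak{gl}_2$ of the plane, which contains $L_{\{i,k\}}$.

By connectivity we obtain every $L_e$. These $\binom n2$ matrices are linearly independent, so they span the symmetric part of $\mathfrak{gl}(\mathbf 1^\perp)$. Commutators of symmetric matrices span the skew-symmetric part. ∎

We next study the fields that would be available if the pairs were labelled. Put $m:=n-1\ge d+1$, and use the linear coordinates $y_a:=x_a-x_n$ for $1\le a\le m$. Let $V^\circ$ be the open dense set on which any $d$ of the vectors $y_1,\dots,y_m$ are linearly independent.

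**Lemma 3 (Labelled pair forces).** *Let $\mathfrak a$ be the Lie algebra generated by the fields $r_e^{2l}L_eX$, over all pairs $e$ and integers $l\ge0$. Then $\mathfrak a$ is $C^\infty(V^\circ)$-dense in the smooth $O(d)$-equivariant vector fields on $V^\circ$.*

*Proof.* **Step 1: shears.** For $\alpha,u\in\mathbb R^m$, write $y_\alpha:=\sum_a\alpha_ay_a$. For an $\mathbb R^d$-valued function $F$, let $F\partial_u$ be the field $\dot y_a=u_aF$. Each generator of $\mathfrak a$ has the form $\|y_\alpha\|^{2l}y_\alpha\partial_u$ with $\alpha\cdot u=2$.

By Lemma 2, $\mathfrak a$ contains all fields $\dot y_a=\sum_bA_{ab}y_b$ with $A\in\mathfrak{gl}_m$. The elements of $\mathfrak a$ that are homogeneous of degree $2l+1$ form a finite-dimensional space. This space is invariant under brackets with $\mathfrak{gl}_m$, and hence under the action of $GL_m^+$.

The group $GL_m^+$ is transitive on the pairs $(\alpha,u)$ with $\alpha\cdot u=2$. For fixed $\alpha\ne0$, such vectors $u$ span $\mathbb R^m$. Thus

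$$\|y_\alpha\|^{2l}\,y_\alpha\,\partial_u\in\mathfrak a\qquad\text{for all }\alpha,u\in\mathbb R^m,\ l\ge0.\tag{2}$$

**Step 2: fields that move only $y_m$.** Let $Y$ be the set of $y'=(y_1,\dots,y_{m-1})$ for which $y_1,\dots,y_d$ are independent. Let $B\subset Y$ be the subset where the matrix with columns $y_1,\dots,y_d$ is upper triangular with positive diagonal. It is an open subset of a linear space, and Gram–Schmidt gives $Y\cong O(d)\times B$.

Restriction to $B\times\mathbb R^d$ therefore identifies the $O(d)$-equivariant fields on $Y\times\mathbb R^d$ that move only $y_m$ with the smooth maps
$$f(\beta,w)\in\mathbb R^d,\qquad \beta\in B,\ w\in\mathbb R^d.$$
This identification respects $C^\infty$-convergence. The bracket is taken in $w$, with $\beta$ as a parameter. In particular, bracketing with a field $c(\beta)$ is differentiation in $w$ in the direction $c(\beta)$.

Let $\mathfrak b$ be the closure of the set of maps $f$ that come from elements of $\mathfrak a$. It is a Lie algebra. By (2), it contains $\|w\|^{2l}w$, and it contains $\|\beta_\alpha\|^{2l}\beta_\alpha$ for all $\alpha\in\mathbb R^{m-1}$. We show that it contains every $f$.

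**Step 3: arbitrary dependence on $\beta$.** Fix an odd $k\ge m(m-1)/2$. Let $T$ be the symmetric $k$-linear map with $T(w,\dots,w)=\|w\|^{k-1}w$. Bracketing $\|w\|^{k-1}w$ successively with $k$ fields $\|\beta_{\alpha_i}\|^{2l_i}\beta_{\alpha_i}$ gives

$$\Big(\prod_{i=1}^k\|\beta_{\alpha_i}\|^{2l_i}\Big)\,T(\beta_{\alpha_1},\dots,\beta_{\alpha_k})\in\mathfrak b\qquad\text{for all }l_1,\dots,l_k\ge0.\tag{3}$$

Call $(\alpha_1,\dots,\alpha_k)$ *admissible* if the matrices $\alpha_i\alpha_i^\top$ span the symmetric matrices of size $m-1$. Admissible tuples are dense. For such a tuple, the prefactors in (3) span all polynomials in the Gram matrix of $\beta$.

By Cholesky factorization, $\beta$ is a smooth function of its Gram matrix. This function is defined on the open set of symmetric matrices whose leading $d\times d$ block is positive definite. The Weierstrass theorem thus shows that the polynomials in the Gram matrix are dense in $C^\infty(B)$. Hence $a(\beta)T(\beta_{\alpha_1},\dots,\beta_{\alpha_k})\in\mathfrak b$ for every $a\in C^\infty(B)$ and every admissible tuple.

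At a fixed $\beta$, consider the span of the vectors $T(\beta_{\alpha_1},\dots,\beta_{\alpha_k})$ over admissible tuples. By density, it contains $\|\beta_\alpha\|^{k-1}\beta_\alpha$ for every $\alpha$, so it equals $\mathbb R^d$. A partition of unity now shows that $\mathfrak b$ contains every smooth map $c(\beta)$.

**Step 4: arbitrary dependence on $w$.** Let $\mathfrak w\subset\mathfrak b$ be the Lie algebra generated by the constant fields and the fields $\|w\|^{2l}w$.

Differentiating $\|w\|^2w$ in the directions $b$ and $c$ gives the linear field with matrix $2S+(\operatorname{tr}S)I$, where $S=bc^\top+cb^\top$. These matrices span the symmetric matrices, so $\mathfrak{gl}_d\subset\mathfrak w$. As in Step 1, it follows that $\|Aw\|^{2l}w\in\mathfrak w$ for all $A\in GL_d^+$. Polarizing in the quadratic form $\|Aw\|^2$ shows that $P(w)w\in\mathfrak w$ for every even polynomial $P$. Now
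$$\partial_i^2(Pw)=(\partial_i^2P)\,w+2(\partial_iP)\,\mathbf e_i ,$$
and the first term on the right lies in $\mathfrak w$. Thus $\mathfrak w$ contains every odd polynomial field. One more differentiation gives every even polynomial field.

For any polynomial field $W(w)$, the bracket of $a(\beta)\mathbf e_1$ with $W$ is $a(\beta)\,\partial_1W$. Such fields span a dense subspace, so $\mathfrak b$ contains every $f$.

**Step 5: conclusion.** Take an $O(d)$-equivariant field on $V^\circ$ and a compact subset of $V^\circ$. Multiply the field by an $O(d)$-invariant cutoff that is compactly supported in $V^\circ$ and equals one near that subset. Its $y_m$-component extends by zero to $Y\times\mathbb R^d$, so it is a limit of elements of $\mathfrak a$. Since (2) is symmetric in the indices, the same holds for every other component. ∎

No non-zero field $v_\varphi$ has compact support, since two particles can interact while the others are far away. The next lemma shows that a composition of their flows can have compact support.

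**Lemma 4 (A compactly supported pair flow).** *There are $X_0\in\Omega$, an invariant open neighbourhood $U\subset\Omega$ of $X_0$, and $h\in G$ such that:*

1. *$\mathfrak g$ is $C^\infty(U)$-dense in the smooth equivariant fields on $U$;*
2. *the support of $h$ is a compact subset of $U$, and $h(X_0)\notin\Gamma X_0$;*
3. *$h$ is given by a sequence of kernels whose pair flow is the identity for every smaller number of particles.*

*Proof.* **The neighbourhood.** By Fact 2, we may choose $X_0\in V^\circ$ whose distances $\rho_e:=r_e(X_0)$ are distinct and determine $\Gamma X_0$ as a multiset. Put
$$U_\delta:=\{X:\ |r_e(X)-\rho_e|<\delta\text{ for all }e\}.$$
The closures of these sets are compact and decrease to $O(d)X_0$ as $\delta\to0$. Fix $\delta$ so small that $U_\delta\subset V^\circ$ and the intervals $[\rho_e-\delta,\rho_e+\delta]$ are disjoint subsets of $(0,\infty)$. Set $U:=\Gamma U_\delta\subset\Omega$.

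If $\varphi\in\mathcal K$ equals $r^{2l}$ on the interval of $e$ and vanishes on the other intervals, then $v_\varphi=r_e^{2l}L_eX$ on $U_\delta$. Lemma 3 gives density on $U_\delta$, and equivariance extends it to $U$. This proves 1.

**Detecting the orbit from its lengths.** For $0<\eta\le\delta$, define
$$C_e(\eta):=\{X:\ |r_f(X)-\rho_e|\le\eta\text{ for some pair }f\},\qquad C(\eta):=\bigcap_eC_e(\eta).$$
There are as many intervals as pairs. Hence, for $X\in C(\eta)$, each interval contains exactly one distance of $X$, and there are no other distances. So $C(\eta)$ is compact, and it decreases to $\Gamma X_0$ as $\eta\to0$.

Fix $\eta\le\delta/2$ with $C(2\eta)\subset U$. For fewer than $n$ particles, the set defined by the same conditions is empty. For each $e$, choose $\varphi_e\in\mathcal K$ supported in $[\rho_e-\eta,\rho_e+\eta]$ with $\varphi_e(\rho_e)=1$.

**A bracket that involves every length.** Call a field $z$ *transverse* if $(zt)(X_0)\ne0$ for some smooth invariant function $t$. Each $v_{\varphi_e}$ is transverse, since its derivative of $\|X\|^2$ at $X_0$ is $2\rho_e^2$.

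Let $z,z'\in\mathfrak g$ be transverse. Taking a linear combination and subtracting a constant, we find an invariant $t$ with $t(X_0)=0$ such that $zt$ and $z't$ are both non-zero at $X_0$. At that point,
$$[z',[z,t^2z]]=2\,(z't)(zt)\,z ,$$
so this double bracket is transverse. By 1, it stays transverse when $t^2z$ is replaced by a suitable element of $\mathfrak g$. By linearity, that element may be taken to be an iterated bracket of generators.

Start with $z=v_{\varphi_e}$ for one pair, and apply this construction with $z'=v_{\varphi_f}$ for each remaining pair $f$ in turn. We obtain a transverse iterated bracket $Z$ of generators $z_1,\dots,z_k$, listed with repetitions, among which every $v_{\varphi_e}$ occurs.

**The commutator.** Let $h_s\in G$ be the group commutator of the same shape as $Z$. By Fact 4(3), there are arbitrarily small $s\in\mathbb R^k$ such that some invariant function takes different values at $h_s(X_0)$ and $X_0$. For these $s$, we have $h_s(X_0)\notin\Gamma X_0$.

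The map $h_s$ is a word of fixed length in the maps $\exp(\pm s_iz_i)$, and the fields $z_i$ are bounded. For small $s$, every partial product of the word therefore changes each distance by less than $\eta$. This holds uniformly over all configurations of at most $n$ particles. Fix $s$ with both properties, and put $h:=h_s$.

Suppose $X\notin C_e(2\eta)$, and choose $i$ with $z_i=v_{\varphi_e}$. All configurations visited while evaluating the word at $X$ lie outside $C_e(\eta)$, where $z_i$ vanishes. The value $h(X)$ is therefore unchanged if we set $s_i=0$. An iterated commutator with one trivial entry is the identity, so $h(X)=X$.

Thus $h$ is supported in $C(2\eta)$, which proves 2. The same argument for fewer particles proves 3. ∎

The last lemma lets us pass from $\mathcal K$ to $\mathcal H$.

**Lemma 5 (Replacing the kernels).** *Fix $\varphi_1,\dots,\varphi_k\in\mathcal K$ with pair flow $g$. Let $g_j$ be the pair flow of kernels $\varphi_1^{(j)},\dots,\varphi_k^{(j)}$ with $\|\varphi_i^{(j)}-\varphi_i\|_*\to0$ for each $i$. Then $\|g_j-g\|_{C^1}\to0$ and $\|g_j^{-1}-g^{-1}\|_{C^1}\to0$.*

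*Proof.* The map $x\mapsto\varphi(\|x\|)x$ is $C^1$, and both it and its derivative are bounded by $\|\varphi\|_*$. Hence the vector fields and their derivatives converge uniformly on $V$. The limiting fields have bounded first and second derivatives. Grönwall's inequality, applied to the flow and to its variational equation, gives $C^1$-convergence of each factor and of its inverse. This convergence passes to compositions, because the limiting factors lie in $\mathrm{Diff}_b$. ∎

### A.2 Proof of Theorem 1

Take $X_0,U,h$ from Lemma 4. Let $N$ be the normal subgroup of $G$ generated by $h$, and let $\overline N$ be its closure in $\mathrm{Diff}_b$. Every element of $N$ has compact support. Every element of $N$ is also given by a sequence of kernels that acts trivially on fewer than $n$ particles. By Lemma 5, it suffices to prove

$$\mathcal D(\Omega)\subset\overline N.\tag{4}$$

**Step 1: $\psi h\psi^{-1}\in\overline N$ for all $\psi\in\mathcal D(U)$.** By Fact 4(1), the flows of elements of $\mathfrak g$ are $C^\infty(V)$-limits of elements of $G$. By Lemma 4(1) and the continuous dependence of flows on their fields, the flow of any equivariant field compactly supported in $U$ is then a $C^\infty(U)$-limit of elements of $G$. Fact 4(2) thus gives $g_j\in G$ with $g_j\to\psi$ in $C^\infty(U)$.

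Let $S$ be the support of $h$, and let $K\subset U$ be a compact neighbourhood of $\psi(S)$. For large $j$ we have $g_j(S)\subset K$. Both $g_jhg_j^{-1}$ and $\psi h\psi^{-1}$ are then the identity outside $K$.

On $K$, the inverse function theorem and the injectivity of $g_j$ give $g_j^{-1}\to\psi^{-1}$ with all derivatives. The set $h\psi^{-1}(K)$ is a compact subset of $U$, so $g_jhg_j^{-1}\to\psi h\psi^{-1}$ on $K$ with all derivatives. The convergence therefore holds in $\mathrm{Diff}_b$.

**Step 2: $\mathcal D(O)\subset\overline N$ for some neighbourhood $O$ of $X_0$.** We use the displacement argument from the classical proofs of simplicity [14, 15]. Since $h(X_0)\notin\Gamma X_0$, there is an invariant open neighbourhood $O\subset U$ of $X_0$ with $h(O)\cap O=\emptyset$. We may take $O/\Gamma$ to be connected.

Let $a,b\in\mathcal D(O)$, and put $c:=aha^{-1}h^{-1}$. By Step 1,
$$c\in\overline N\qquad\text{and}\qquad bc^{-1}b^{-1}=(bhb^{-1})\big((ba)h^{-1}(ba)^{-1}\big)\in\overline N.$$
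The map $ha^{-1}h^{-1}$ is supported in $h(O)$, so it commutes with $b$. Consequently,
$$aba^{-1}b^{-1}=c\,(bc^{-1}b^{-1})\in\overline N.$$
The action on $O$ is free by Lemma 1. Fact 1 now gives $\mathcal D(O)\subset\overline N$.

**Step 3: spreading over $\Omega$.** Let $X\in\Omega$, and let $e$ be unique in $X$. Choose a kernel in $\mathcal K$ that equals one near $r_e(X)>0$ and zero near the other distances of $X$. Near $X$, its field is the linear field with matrix $L_e$.

By Lemma 2, the values of $\mathfrak g$ at $X$ include $AX$ for every $A\in\mathfrak{gl}(\mathbf 1^\perp)$. These fill $V$, because $\operatorname{rank}X=d$. By Lemma 1 and Fact 3, the $G$-orbit of $X_0$ contains $\Omega$.

The invariant open sets $g(O)$, for $g\in G$, therefore cover $\Omega$. Since $G$ normalizes $\overline N$, we have $\mathcal D(g(O))=g\,\mathcal D(O)\,g^{-1}\subset\overline N$.

Let $z$ be an equivariant field compactly supported in $\Omega$. An invariant partition of unity writes $z$ as a finite sum of equivariant fields, each compactly supported in some $g(O)$. Fact 4(1) gives $\exp(z)\in\overline N$, and Fact 4(2) then gives (4). In both limits all maps are supported in a fixed compact set, so the convergence holds in $\mathrm{Diff}_b$. ∎

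## B Proof of Theorem 2

We first treat a single $n$, with approximants in the group $N$ of Section A.2.

### B.1 Distributions

Let $q$ be invariant with $\mathrm{KL}(q\|\gamma)<\infty$. The variational formula for relative entropy [11] gives
$$\int\|X\|\,dq\le\mathrm{KL}(q\|\gamma)+\log\int e^{\|X\|}d\gamma<\infty.$$
For a pair flow or an element $g\in\mathrm{Diff}_b$, we have
$$\mathrm{KL}(q\|g_*\gamma)=\mathrm{KL}(q\|\gamma)+\int\Big(\tfrac12\|g^{-1}(X)\|^2-\tfrac12\|X\|^2-\log\det Dg^{-1}(X)\Big)dq.\tag{5}$$
The integrand is $O(1+\|X\|)$, so (5) is finite. If $g\in\mathrm{Diff}_b$ and $\|g_j^{-1}-g^{-1}\|_{C^1}\to0$, the integrands differ by $o(1)(1+\|X\|)$, so the divergences converge. By (4), it is therefore enough to make $\mathrm{KL}(q\|\psi_*\gamma)$ small with $\psi\in\mathcal D(\Omega)$.

**Smoothing the target.** Let $f:=dq/d\gamma$. First truncate $f$ to $[1/k,k]$. Then convolve it with a radial mollifier. Finally, interpolate the result with the constant $1$, using an invariant cutoff compactly supported in $\Omega$.

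The function $|\log f|$ is $q$-integrable, and $V\setminus\Omega$ is null. Dominated convergence at each stage therefore yields smooth positive invariant functions $f_j$, equal to $1$ outside compact subsets of $\Omega$, such that
$$f_j\to f\ \text{ in }L^1(\gamma),\qquad\int\log f_j\,dq\to\int\log f\,dq.$$

To normalize, fix an invariant $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$ and $\int\chi\,dq>0$. Put
$$c_j:=\frac{1-\int f_j\,d\gamma}{\int\chi f_j\,d\gamma}\longrightarrow0.$$
For large $j$, the function $q_j:=(1+c_j\chi)f_j\gamma$ is a smooth positive invariant probability density. Moreover, $\mathrm{KL}(q\|q_j)\to0$.

**Reaching the smoothed target.** We use Moser's construction [24]. The function $\gamma-q_j$ has integral zero and compact support in the connected open set $\Omega$. It thus equals $\operatorname{div}J$ for a smooth field $J$ compactly supported in $\Omega$. Averaging over $\Gamma$ makes $J$ equivariant.

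The densities $p_t:=(1-t)\gamma+tq_j$ solve the continuity equation for the field $J/p_t$. The time-one map of this field is an element $\psi\in\mathcal D(\Omega)$ with $\psi_*\gamma=q_j$. Hence $\inf_{g\in N}\mathrm{KL}(q\|g_*\gamma)=0$.

### B.2 Continuous maps

We use the usual contract-and-match argument for flows (see [9]). Let $F$ be continuous and equivariant, and let $K$ be compact. Choose an open ball $D$ centred at $0$ that contains $K\cup F(K)$.

By Lemma 1, the set $\Omega':=\Omega\cap D$ is connected and has full measure in $D$. It is a principal $\Gamma$-bundle over a manifold $M$ of dimension $(n-1)d-d(d-1)/2\ge2$.

Fix $\delta>0$. Choose finitely many small disjoint closed discs in $M$, with smooth sections defined near them. Denote the images of the discs under these sections by $\Sigma_1,\dots,\Sigma_k$, and the images of their centres by $X_1,\dots,X_k$. We can arrange that the sets $\Gamma\Sigma_i$ cover $K$ up to measure $\delta$, and that $\|F-F(X_i)\|<\delta$ on $\Sigma_i$. Choose points $Y_i\in\Omega'$ in distinct orbits with $\|Y_i-F(X_i)\|<\delta$.

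The $k$-tuples in $\Omega'$ with distinct orbits form a connected manifold, since coincidence of two orbits has codimension $\dim M\ge2$. The action is free, so equivariant fields take arbitrary values at such a tuple. The group $\mathcal D(\Omega')$ therefore has open orbits on this manifold, and hence is transitive on it. Choose $\psi_2\in\mathcal D(\Omega')$ with $\psi_2(X_i)=Y_i$ for all $i$.

Now contract each disc towards its centre, within slightly larger disjoint discs. Lift the contraction along the sections and extend it equivariantly. This gives $\psi_1\in\mathcal D(\Omega')$ that maps each $\Sigma_i$ as close to $X_i$ as we wish. We may therefore assume $\|\psi_2\psi_1-F\|<3\delta$ on each $\Sigma_i$, and so on each $\Gamma\Sigma_i$.

On the rest of $K$, both maps take values in $D$. Thus
$$\|\psi_2\psi_1-F\|_{L^p(K)}^p\le(3\delta)^p\operatorname{vol}(K)+\delta\,(\operatorname{diam}D)^p.$$
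By (4), $\inf_{g\in N}\|F-g\|_{L^p(K)}=0$.

### B.3 Several sizes

Treat the elements of $\mathcal N$ in increasing order. Suppose a sequence of kernels in $\mathcal K$ achieves error less than $\varepsilon$ for all sizes in $\mathcal N$ below $n$. Let $g\in\mathrm{Diff}_b$ be its pair flow on $V_n$.

For any $g'\in N$, we can prepend a sequence of kernels that realizes $g'$ on $V_n$ and acts trivially on fewer particles. The flow on $V_n$ becomes $g\circ g'$, and the smaller systems are unaffected.

For (a), we have
$$\mathrm{KL}\big(q_n\,\|\,(g\circ g')_*\gamma_n\big)=\mathrm{KL}\big((g^{-1})_*q_n\,\|\,g'_*\gamma_n\big).$$
The measure $(g^{-1})_*q_n$ is invariant, and its divergence from $\gamma_n$ is finite by (5). Section B.1 therefore provides a suitable $g'$. For (b), apply Section B.2 to $g^{-1}\circ F_n$ and use that $g$ is Lipschitz.

After the largest size has been treated, Lemma 5 and (5) allow us to replace the finitely many kernels by elements of $\mathcal H$ while keeping all errors below $\varepsilon$. ∎

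## C An exceptional set is needed in general

**Proposition 1.** *Let $n=25$ and $d=12$. There are $X\in V$ and $\psi\in\mathcal D(V)$, supported among the configurations with trivial stabilizer, such that $\inf_g\|\psi(X)-g(X)\|>0$. Here the infimum is over all pair flows.*

*Proof.* We use a configuration from [10]. There is a strongly regular graph with parameters $(25,12,5,6)$ and trivial automorphism group [17]. Its adjacency matrix $A$ has eigenvalues $12$, $2$ and $-3$, with multiplicities $1$, $12$ and $12$. Let the columns of $X$ be an orthonormal basis of the eigenspace for $2$. Then $X\in V$, and
$$XX^\top=\tfrac15\big(A+3I-\tfrac35\mathbf 1\mathbf 1^\top\big).$$
The distances of $X$ take one value on the edges of the graph and a different value on the non-edges.

It follows that, for every kernel $\varphi$ and every $c\in\mathbb R$, the matrix $\sum_e\varphi(r_e(cX))L_e$ is a linear combination of $I$, $A$ and $\mathbf 1\mathbf 1^\top$. Hence $v_\varphi(cX)$ is a multiple of $X$, and every pair flow preserves the line $\mathbb RX$.

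A symmetry of $X$ induces an automorphism of the graph, and $X$ has full rank. So its stabilizer is trivial. An equivariant field supported near $\Gamma X$ can therefore take any value at $X$. Choose a value outside $\mathbb RX$. For a small time, the flow of this field moves $X$ off the line. ∎

## D Several species

Give each particle a species, and define the *type* of a pair to be the unordered pair of its species. Allow one kernel for each type, and replace $S_n$ by the subgroup of permutations that preserve species.

Only Lemma 4 needs a change. Let $\varphi_e$ act only on pairs of the same type as $e$, and count only such pairs in the definition of $C_e(\eta)$. By Fact 2, an element of $\bigcap_\eta C(\eta)$ has the form $(\pi,Q)X_0$. Since the distances of $X_0$ are distinct, $\pi$ preserves the type of every pair.

Let $\Delta_i$ be the difference between the indicator vectors of the species of $\pi(i)$ and of $i$. Then $\Delta_i+\Delta_j=0$ for all $i\ne j$. Since $n\ge3$, every $\Delta_i$ vanishes, so $\pi$ preserves species. Thus $C(\eta)$ again decreases to a single orbit of the symmetry group. The rest of Appendix A and Sections B.1 and B.2 apply unchanged.
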